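# Matrix Powering Is Round-Optimal for Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a symmetric 0,1 matrix with a planted partition, one can recover the clusters by powering the matrix. At the smallest workable probability gap, of order $n^{-1/2}$, this takes about $\log n$ sweeps over the rows. We prove that no method with much less than quadratic communication can do better. Let the rows be divided among machines, each holding at most a small constant fraction of them. With $B$ bits of total communication, the optimal number of rounds is $\Theta(\log(n^2/B))$, and it is attained by computing a few columns of a matrix power. The lower bound is unconditional and allows arbitrary messages and unlimited computation. It follows that clustering takes $\Theta(\log n)$ streaming passes even with $n^{2-\epsilon}$ bits of memory, and $\Theta(\log n)$ broadcast rounds even with $n^{1-\epsilon}$ bits per node per round.

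## 1. INTRODUCTION

A similarity matrix that needs clustering is often too large to keep in one place. Its rows are spread over many machines, or are read repeatedly from storage. Matrix powering suits this setting, since multiplying the matrix by a few vectors takes one sweep over the rows. The main cost is then the number of sweeps.

Zhou and Woodruff [20] asked how large an exponent clustering requires. They showed that one squaring recovers most of a planted partition when the probability gap is $\Omega(n^{-1/4})$. They also suggested that sampling might make the multiplication cheaper. Spectral methods [14] reach gaps near $n^{-1/2}$, but their iterative implementations take about $\log n$ sweeps.

Is that logarithm a defect of powering or a property of the problem? A machine holding a constant fraction of the rows can do far more than multiply them by vectors. It can solve a semidefinite program, search over all partitions, or send error-correcting sketches. Moreover, the matrix is symmetric, so the machines have overlapping inputs. Messages that are useless separately may therefore be informative together.

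This paper shows that these abilities save at most a constant factor in the number of rounds. In every protocol, a suitable measure of knowledge about the clusters grows at most geometrically.

Section 2 defines protocols and describes sampled powering. Section 3 gives the input model, earlier work and the main theorem, which Section 4 proves. Section 5 draws consequences and Section 6 lists open questions.

## 2. THE SAMPLED POWERING PROTOCOL

The rows of a symmetric $n\times n$ matrix $\hat A$ are assigned to machines, independently of the input. In each *round*, all machines simultaneously write on a public blackboard. A message is an arbitrary function of the machine's rows, the earlier rounds and shared random coins. The output is a function of the final blackboard and the coins. A protocol *uses $B\ge1$ bits* if, for each setting of the coins, it has at most $2^B$ possible transcripts.

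**Algorithm**

Input: A symmetric $\hat A$, with its rows held by machines

Output: A partition of the nodes into $k$ clusters

1. Choose a number of columns $b$ and an exponent $t$.
2. Let $Y_0$ consist of the first $b$ columns of the identity matrix.
3. In round $s=1,\dots,t$, each machine writes its rows of $Y_s=\hat AY_{s-1}$.
4. Form the matrix of the top $k$ left singular vectors of $Y_t$, and cluster its rows by $k$-means.

The protocol computes $b$ columns of $\hat A^t$. All entries are integers between $0$ and $n^t$, so it uses $O(t^2nb\log n)$ bits.

### 2.1 A Connection to Streams and Sketches

Protocols simulate three familiar models.

- In the *broadcast congested clique*, each node is a machine. Running $r$ rounds with $w$-bit messages uses $rnw$ bits.
- A *streaming algorithm* reads the rows in order, making $P$ passes with $s$ bits of memory, and answers from its final state. Then $K$ machines holding consecutive rows simulate it by writing the memory state in turn. This takes $KP$ rounds and $KPs$ bits.
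- An *adaptive linear sketch* takes $m$ linear measurements of $\hat A$ in $r$ batches. If the coefficients are $O(\log n)$-bit integers, $K$ machines can write their shares of the measurements in $r$ rounds and $O(Km\log n)$ bits.

## 3. THE PLANTED PARTITIONS MODEL

Each node $i$ receives an independent uniform label $\Psi(i)\in[k]$. Given the labels, the entries $\hat A_{ij}=\hat A_{ji}$, $i\le j$, are independent Bernoulli variables. Their mean is $q$ if $\Psi(i)=\Psi(j)$ and $p<q$ otherwise. The *accuracy* of a clustering is the fraction of nodes it labels correctly, under the best renaming of its clusters. It is always at least $1/k$.

### 3.1 Related Work

Zhou and Woodruff [20] compare raw rows of $\hat A^t$, and their guarantee worsens for $t>2$. Tsourakakis [19] reaches a similar conclusion for streaming partitioning. Mukherjee and Zhang [15] show that a logarithmic power of a shifted matrix reaches the spectral gap up to logarithmic factors.

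The closest lower bounds concern linear queries to Gaussian matrices. Simchowitz, El Alaoui and Recht [17] prove that logarithmically many matrix-vector products are needed to find a planted direction. Our plan of bounding the growth of information in each round follows theirs. Kacham and Woodruff [12] allow $m$ general real linear measurements per round and obtain $\Omega(\log(n^2/m)/\log\log n)$ rounds. Both arguments depend on the linearity of the queries.

For unrestricted messages, Chen and Grossman [7] and Garg, Hastings, Pabbaraju and Sharan [10] prove broadcast lower bounds for detecting small planted cliques or bicliques. Their graphs are directed, so the machines share no entries. With shared edges, Assadi, Kol and Zhang [4] prove $\Omega(\log\log n)$ rounds for maximal independent set and matching, with polylogarithmic messages and specially constructed inputs. Price and Xun [16] prove space lower bounds for finding a top eigenvector in one pass.

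### 3.2 Our Contribution

Our main result is the following.

**Theorem.** *Fix $k\ge2$, $p\in(0,1)$ and $\delta\in(0,\frac12)$. Let $q=p+g/\sqrt n$ for a constant $g\ge g_0(k,\delta)$. There is a constant $\alpha_0>0$ with the following property. Suppose that no machine holds more than $\alpha_0n$ rows and that $n\log^4n\le B\le n^2/\log^4n$. Then the least number of rounds in which a $B$-bit protocol achieves accuracy $1-\delta$ with probability at least $\frac12$ is*
$$\Theta\big(\log(n^2/B)\big),$$
*and sampled powering attains it. The lower bound holds for every constant $g>0$, and even for expected accuracy $1/k+\Omega(1)$.*

The upper bound is a standard analysis of subspace iteration [11]. The new part is the lower bound. Compared with [12, 17], it allows arbitrary nonlinear messages and applies to the 0,1 matrix itself. It also has no $\log\log n$ loss. Some limit on the rows per machine is necessary, since a machine with enough rows can cluster alone.

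## 4. PERFORMANCE GUARANTEES

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Logarithms are natural, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

### 4.1 Sampled Powering Succeeds

**THEOREM 1.** *For all $k,\delta$ there are $g_0,b_0$ such that the following holds for large $n$. If $g=(q-p)\sqrt n\ge g_0$, $b_0\le b\le n$ and $t=\lceil\log(n/b)/\log g\rceil+2$, then sampled powering has accuracy at least $1-\delta$ with probability at least $1-\delta$.*

PROOF. Let $E=\hat A-\mathbf E[\hat A\mid\Psi]$, and let the columns of $U$ be the normalized cluster indicators. With probability $1-o(1)$, we have $\|E\|\le C\sqrt n$ and all cluster sizes lie in $[n/2k,2n/k]$. The matrix $\mathbf E[\hat A\mid\Psi]$ then has the same range as $U$, and its nonzero eigenvalues are at least $\mu=g\sqrt n/2k$. Let $V$ hold the top $k$ eigenvectors of $\hat A$. The Davis–Kahan theorem gives $\|VV^TU-U\|_F\le Ck^{3/2}/g$.

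The nodes are exchangeable, so the first $b$ rows carry in expectation a $b/n$ share of the squared error. For large $b_0$, the first $b$ nodes are also likely to include $b/2k$ from each cluster. Hence, for large $g_0$, with probability at least $1-\delta/2$,
$$s_{\min}(Y_0^TV)\ge s_{\min}(Y_0^TU)-\|Y_0^T(VV^TU-U)\|_F\ge\tfrac14\sqrt{b/n}.$$

Thus $VV^TY_t$ has $k$th singular value at least $\frac14(\mu/2)^t\sqrt{b/n}$, while $\|Y_t-VV^TY_t\|\le\|E\|^t$. Since $2\|E\|/\mu\le g^{-1/2}$, the second quantity is at most $4/g$ times the first. By Wedin's theorem, the matrix in step 4 is within $Ck^{3/2}/g$ of a rotation of $U$ in Frobenius norm. Distinct rows of $U$ are at least $\sqrt{k/n}$ apart, so $k$-means misplaces at most $Ck^2n/g^2\le\delta n$ nodes [13, Lemma 5.3]. $\square$

### 4.2 Optimality of Powering

We first treat two clusters with Gaussian similarities. Let $\sigma$ be uniform on $\{\pm1\}^n$. Let $X$ be symmetric with zero diagonal and
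$$X_{ij}=\Delta\sigma_i\sigma_j+W_{ij}\qquad(i<j),$$
where the $W_{ij}=W_{ji}$ are independent standard Gaussians.

**THEOREM 2.** *Let $\lambda\ge\max(1,n\Delta^2)$ and $\alpha=c_0\lambda^{-8}$, where $c_0$ is a small absolute constant. Suppose that each machine holds at most $\alpha n$ rows of $X$. If a protocol with $r\ge1$ rounds and $B$ bits outputs $\hat\sigma\in[-1,1]^n$, then*
$$\mathbf E\big(\langle\sigma,\hat\sigma\rangle/n\big)^2\le e^{C\lambda r}(B/n^2)^{1/4}.$$

Put $\eta=(B/n^2)^{1/4}\ge n^{-1/2}$. We may assume that $n$ is large, $\lambda\le\log n$ and $\eta\le\alpha/8$, since otherwise the right side exceeds 1. Fix the coins. Merge machines until each holds between $\alpha n$ and $3\alpha n$ rows, so that there are $K\le1/\alpha$ of them.

Call $A\subseteq[n]$ *small* if it is the set of rows of at most two machines. The empty set is small. Write $X_A$ for these rows and $\Pi_t$ for the first $t$ rounds of the transcript. We measure progress by
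$$\varepsilon_t=\max_{A\text{ small}}\ \frac1n\sum_{j\notin A}I(\sigma_j;\Pi_t\mid\sigma_{-j},X_A).$$

The proof has two halves. Lemma 6 shows that $\varepsilon_t$ controls what any two machines know about their own labels. Lemma 8 shows that $\varepsilon_{t+1}$ is controlled by what pairs of machines knew after round $t$. For the second half we hide one block of $X$ and reveal everything else. Only two machines see that block, so the latest messages of all the others drop out.

We use the following standard facts. Here $D$ is relative entropy and $\mathcal W_1,\mathcal W_2$ are Wasserstein distances.

**(F1)** If the coordinates of $\sigma$ are independent, then $I(\sigma;Y)\le\sum_jI(\sigma_j;Y\mid\sigma_{-j})$.

**(F2)** $\mathbf E_\pi F\le D(\pi\|\nu)+\log\mathbf E_\nu e^F$.

**(F3)** If $\nu$ is a product measure on $\{\pm1\}^N$ and $F$ is convex and $\ell$-Lipschitz, then $(\mathbf E_\pi F-\mathbf E_\nu F)^2\le C\ell^2D(\pi\|\nu)$. This is Talagrand's convex concentration inequality [18] combined with (F2).

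**(F4)** If $\gamma$ is a standard Gaussian measure, then $\mathcal W_2(\pi,\gamma)^2\le2D(\pi\|\gamma)$ [18].

**(F5)** Suppose that $\mathbf E_\nu e^{\langle v,x\rangle}\le e^{|v|^2}$ for all $v$, and let $P$ be an orthogonal projection of rank at most $\rho$. Then $\mathbf E_\pi|Px|^2\le8(D(\pi\|\nu)+\rho)$. Indeed, averaging over $v=PG/2$ with $G$ standard Gaussian gives $\mathbf E_\nu e^{|Px|^2/8}\le2^{\rho/2}$, and (F2) applies.

Our first lemma bounds the information about one label by the effect of an observation on two Lipschitz statistics. Let $\phi_1(x)=x$ and $\phi_2(x)=\min(1,e^{-x})$.

**LEMMA 3.** *Let $s\to V\to Y$ be a Markov chain, where $s\in\{\pm1\}$ has any prior and $Y$ takes finitely many values. Let $V$ have positive densities $f_\pm$ given $s$, and put $\Lambda=\log(f_s(V)/f_{-s}(V))$. If $m\ge1$ and $\mathbf E[\Lambda\mid s]\le m$ for both values of $s$, then*
$$I(s;Y)\le e^{Cm}\,\mathbf E(d_1^2+d_2^2),\qquad d_a=\mathbf E[\phi_a(\Lambda)\mid s,Y]-\mathbf E[\phi_a(\Lambda)\mid s].$$

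PROOF. The Bretagnolle–Huber inequality gives
$$\kappa:=\int\min(f_+,f_-)=\mathbf E[\phi_2(\Lambda)\mid s]\ge e^{-m}/2.$$
Let $P_\pm$ be the laws of $Y$ given $s$. If $V$ is instead drawn from $\min(f_+,f_-)/\kappa$, then $Y$ has law $P_s\cdot(1+d_2/\kappa)$ for either value of $s$. Comparing both $P_+$ and $P_-$ with this law gives
$$H^2:=\sum_y\big(\sqrt{P_+(y)}-\sqrt{P_-(y)}\big)^2\le2\kappa^{-2}(\mathbf E_+d_2^2+\mathbf E_-d_2^2).$$

Say that the prior has $\pi_-\le\pi_+$. We have $I(s;Y)\le\pi_-D(P_-\|P_+)$. By Jensen's inequality,
$$\log\frac{P_-(y)}{P_+(y)}=-\log\mathbf E_-[e^{-\Lambda}\mid y]\le m+|d_1|.$$
Now use $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ and $|d_1|\le1+d_1^2$. Since $(\sqrt{P_-}-\sqrt{P_+})^2\le P_-$ wherever $P_->P_+$, we obtain
$$D(P_-\|P_+)\le CmH^2+C\,\mathbf E_-d_1^2.$$
Multiplying by $\pi_-\le\pi_+$ finishes the proof. $\square$

Call a measure $\nu\propto e^{H}$ on $\{\pm1\}^m$ *$\beta$-smooth* if $\|J(x)\|\le\beta$ for every $x\in\{\pm1\}^m$, where $J$ is the Hessian of the multilinear extension of $H$. Tilting $\nu$ by $e^{\langle v,x\rangle}$ does not change $J$. The next two lemmas are proved in the appendix. The first is essentially known [1, 3].

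**LEMMA 4.** *If $\nu$ is $\beta$-smooth with $\beta\le c$, then $\operatorname{Cov}(\nu)\preceq(1+C\beta)\operatorname{diag}(\operatorname{Var}_\nu x_i)$.*

**LEMMA 5.** *Let $A$ be small and let $S\subseteq A$ have size $m\ge1$. With probability at least $1-n^{-3}$, the law of $\sigma_S$ given $(X_A,\sigma_{A\setminus S})$ is $\beta_m$-smooth, where*
$$\beta_m=C\lambda^2\Big(\frac{m+\log n}{n}\Big)^{1/4}$$
*and $C$ does not depend on $c_0$.*

We choose $c_0$ so that Lemma 4 applies to every $\beta_m$ with $m\le6\alpha n$, with $1+C\beta_m\le\frac32$, and so that $\sum_{m\le6\alpha n}\beta_m/m\le1$.

**LEMMA 6.** *Let $A$ be small and $L\subseteq A$. Let $P$ be an orthogonal projection on $\mathbb R^A$ of rank at most $\rho$ that is a function of $(X_A,\sigma_L,\Pi_t)$. Then*
$$\mathbf E|P\sigma_A|^2\le e^{C\lambda}n\varepsilon_t+C(\rho+|L|+1).$$

PROOF. *Step 1: reduction to single labels.* We show that
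$$I(\sigma_A;\Pi_t\mid X_A)\le C\sum_{i\in A}I(\sigma_i;\Pi_t\mid X_A,\sigma_{A\setminus i})+C.\tag{1}$$
This step follows the entropic independence method of [2, 8].

Let $\nu$ be $\beta$-smooth, and let $\Gamma$ be the Legendre transform of $v\mapsto\log\mathbf E_\nu e^{\langle v,x\rangle}$. By (F2), $D(\pi\|\nu)\ge\Gamma(\mathbf E_\pi x)$. Lemma 4, applied to the tilts of $\nu$, gives
$$(1+C\beta)\nabla^2\Gamma(y)\succeq\operatorname{diag}\big((1-y_i^2)^{-1}\big).$$
The right side is the Hessian of the sum of marginal divergences $\sum_iD(\pi_i\|\nu_i)$, viewed as a function of $y=\mathbf E_\pi x$. Both functions vanish to first order at $\mathbf E_\nu x$. Hence
$$\sum_iD(\pi_i\|\nu_i)\le(1+C\beta)D(\pi\|\nu).$$

Let $I_m$ be the average of $I(\sigma_S;\Pi_t\mid X_A,\sigma_{A\setminus S})$ over the $m$-subsets $S$ of $A$. By the chain rule, $I_m-I_{m-1}$ is the average of $I(\sigma_i;\Pi_t\mid X_A,\sigma_{A\setminus S})$ over $S$ and $i\in S$. The last display and Lemma 5 give
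$$I_m-I_{m-1}\le(1+C\beta_m)I_m/m+n^{-3}.$$
For $m\ge2$ this implies
$$\frac{I_m}{m}\le\Big(1+\frac{C\beta_m}{m}\Big)\frac{I_{m-1}+n^{-3}}{m-1}.$$
Iterating yields $I_{|A|}\le C|A|(I_1+n^{-2})$, which proves (1).

*Step 2: from inside labels to outside labels.* Let $R=X_{A\times A^c}$. Except with probability $n^{-3}$, we have $\|R\|\le C\sqrt n$. Fix such an $X_A$. Given $\sigma_A$, the labels $\sigma_{A^c}$ are independent, and the law of $\Pi_t$ depends on $\sigma$ only through $\sigma_{A^c}$.

For $i\in A$, condition on $\sigma_{A\setminus i}$ and apply Lemma 3 with $s=\sigma_i$ and $V=\sigma_{A^c}$. The log-likelihood ratio is
$$\Lambda_i=2\Delta\sigma_i(R\sigma_{A^c})_i+(\text{a function of }\sigma_A,X_A).$$
Its conditional mean is at most $2\Delta^2\|R\|^2\le C\lambda$.

For fixed $\sigma_A$, the vector $(\Lambda_i)_{i\in A}$ is an affine, $C\sqrt\lambda$-Lipschitz function of $\sigma_{A^c}$. Each $\phi_a$ is a difference of convex 1-Lipschitz functions, as $\phi_2(x)+x_+$ is convex. So for every unit vector $v$, the function $\sum_iv_i\phi_a(\Lambda_i)$ is a difference of convex $C\sqrt\lambda$-Lipschitz functions. Apply (F3) to the posterior given $\Pi_t$, maximize over $v$, and average. For the fixed $X_A$, this gives
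$$\sum_{i\in A}\mathbf E\big(\mathbf E[\phi_a(\Lambda_i)\mid\sigma_A,\Pi_t]-\mathbf E[\phi_a(\Lambda_i)\mid\sigma_A]\big)^2\le C\lambda\,I(\sigma_{A^c};\Pi_t\mid\sigma_A).$$
By (F1), the average over $X_A$ of the information on the right is at most $n\varepsilon_t$. Lemma 3 and (1) now give
$$I(\sigma_A;\Pi_t\mid X_A)\le e^{C\lambda}n\varepsilon_t+C.$$

*Step 3: projections.* The law $\nu$ of $\sigma_A$ given $X_A$ is symmetric under negation. Except with probability $n^{-3}$, Lemmas 4 and 5 show that all its tilts have covariance at most $2I$. It then satisfies the hypothesis of (F5). Therefore
$$\mathbf E|P\sigma_A|^2\le8\big(I(\sigma_A;\Pi_t,\sigma_L\mid X_A)+\rho\big)+1.$$
Revealing $\sigma_L$ adds at most $|L|$ to the information. $\square$

For a real random variable $\zeta$ and a $\sigma$-field $\mathcal F$, let $w(\zeta\mid\mathcal F)$ be the $\mathcal W_1$ distance between the law of $\zeta$ given $\mathcal F$ and its unconditional law. The next lemma says that a partial description of a Gaussian vector barely changes its law in a direction unknown to the describer.

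**LEMMA 7.** *Let $V\sim N(0,I_s)$ be independent of $z\in\{\pm1\}^s$. Suppose that $V$ and $z$ are also conditionally independent given $\mathcal G$. Let $h=\mathbf E\,\mathcal W_2(\operatorname{law}(V\mid\mathcal G),N(0,I_s))^2$. For every $T>0$ there is a $\mathcal G$-measurable orthogonal projection $P$ of rank at most $s/T$ with*
$$\mathbf E\,w(\langle V,z\rangle\mid\mathcal G,z)^2\le4\,\mathbf E|Pz|^2+4\sqrt{sTh}+Th.$$

PROOF. The matrix $M=\mathbf E[zz^T\mid\mathcal G]$ has trace $s$. Let $P$ project onto its eigenspaces with eigenvalue above $T$. Put $M_1=PM$, $M_0=M-M_1$ and $\tau=\mathbf E\operatorname{tr}M_1=\mathbf E|Pz|^2$.

Given $\mathcal G$, couple $V$ optimally with a standard Gaussian $G$, independently of $z$. The left side of the claim is at most
$$\mathbf E\,(V-G)^TM(V-G)\le Th+2\tau+2\,\mathbf E\,V^TM_1V.$$
The two independence assumptions give $\mathbf E\,V^TMV=\mathbf E\langle V,z\rangle^2=s$. Since $\mathbf E\,G^TM_0G=s-\tau$, the triangle inequality gives
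$$\mathbf E\,V^TM_0V\ge\big(\sqrt{s-\tau}-\sqrt{Th}\big)_+^2\ge s-\tau-2\sqrt{sTh}.$$
Subtracting, $\mathbf E\,V^TM_1V\le\tau+2\sqrt{sTh}$. $\square$

We can now bound the progress made in one round.

**LEMMA 8.** *For $t\ge1$, $\ \varepsilon_t\le e^{C\lambda}(\varepsilon_{t-1}+\eta)$.*

PROOF. Fix a small set $A$, and let $\mathcal F$ be generated by $(\sigma,X_A,\Pi_t)$. For $j\notin A$ put
$$\zeta_j=n^{-1/2}\sum_{l\notin A\cup\{j\}}\sigma_lW_{jl}.$$
This variable is independent of $(\sigma,X_A)$. Condition on $(\sigma_{-j},X_A)$ and apply Lemma 3 with $s=\sigma_j$ and $V=(X_{jl})_{l\notin A\cup\{j\}}$. Here
$$\Lambda=2(n-|A|-1)\Delta^2+2\Delta\sqrt n\,\sigma_j\zeta_j,$$
and both $\phi_a$ are 1-Lipschitz. So
$$I(\sigma_j;\Pi_t\mid\sigma_{-j},X_A)\le e^{C\lambda}\,\mathbf E\,w(\zeta_j\mid\mathcal F)^2.\tag{2}$$

Split the rows of each machine outside $A$ into groups of size between $\eta n$ and $4\eta n$. Fix a group $L$ and let $d=|L|$. It suffices to bound the average of (2) over $j\in L$. The machines partition $[n]\setminus(A\cup L)$ into at most $K$ sets $U$. Splitting the sum accordingly gives
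$$\zeta_j=\zeta_{j,L}+\sum_U\zeta_{j,U},$$
with independent summands.

*Hiding one block.* Fix $U$. Let $A'$ be the small set formed by the one or two machines that hold $L$ and $U$. Put
$$e=\sigma_L/\sqrt d,\qquad u=e^TX_{L\times U},\qquad Z=(I-ee^T)W_{L\times U}.$$
Then $X_{L\times U}=eu+Z$. Let $\mathcal O$ consist of $\sigma$, $u$ and all entries of $X$ outside this block and its transpose. Given $\mathcal O$, the matrix $Z$ is standard Gaussian on the subspace $e^TZ=0$.

Let $\mathcal F_U$ be generated by $(\mathcal O,\Pi_t)$. It contains $\mathcal F$ and determines every summand of $\zeta_j$ other than $\zeta_{j,U}$. Let $\mathcal G\subseteq\mathcal F_U$ be generated by

- $\sigma_L$, $u$ and the entries of $X_{A'}$ outside the block and its transpose;
- $\Pi_{t-1}$ and the round-$t$ messages of the machines in $A'$.

Two observations are central.

First, $\mathcal G$ is determined by $(X_{A'},\sigma_L,\Pi_{t-1})$.

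Second, the law of $Z$ given $\mathcal F_U$ is $\mathcal G$-measurable. Indeed, a transcript occurs exactly when each machine, shown the recorded history, writes its recorded message in every round. For a machine outside $A'$, this condition is decided by $\mathcal O$ and does not involve $Z$. So the conditional law is the Gaussian restricted to those $Z$ for which the machines in $A'$ write their recorded messages. That set is determined by $\mathcal G$.

For $j\in L$, let $V_j$ be row $j$ of $Z$ divided by $\sqrt{1-1/d}$. It is standard Gaussian and independent of $\sigma_U$. By the second observation, it is also conditionally independent of $\sigma_U$ given $\mathcal G$. Let $h_j$ be the quantity $h$ of Lemma 7 for $V_j$. Since $I(Z;\Pi_t\mid\mathcal O)\le B$, (F4) gives
$$\frac1d\sum_{j\in L}h_j\le\frac{4B}{d}\le4\eta^3n.$$

Apply Lemma 7 with $z=\sigma_U$ and $T=1/\eta$. The resulting projection has rank at most $\eta n$. By the first observation, Lemma 6 applies to it with the set $A'$ at time $t-1$. Averaging over $j$,
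$$\frac1d\sum_{j\in L}\mathbf E\,w(\langle V_j,\sigma_U\rangle\mid\mathcal F_U)^2\le e^{C\lambda}n\varepsilon_{t-1}+C\eta n.$$
Now $\zeta_{j,U}$ equals $\sqrt{(1-1/d)/n}\,\langle V_j,\sigma_U\rangle$ plus a term with second moment at most $1/d\le\eta$. Hence
$$\frac1d\sum_{j\in L}\mathbf E\,w(\zeta_{j,U}\mid\mathcal F_U)^2\le e^{C\lambda}\varepsilon_{t-1}+C\eta.\tag{3}$$

*Combining the blocks.* Test $\zeta_j$ against a 1-Lipschitz function, and replace its summands one at a time by independent copies. When replacing $\zeta_{j,U}$, condition on $\mathcal F_U$ and on the copies already inserted. This shows that
$$w(\zeta_j\mid\mathcal F)\le\mathbf E\big[|\zeta_{j,L}|\bigm|\mathcal F\big]+\mathbf E|\zeta_{j,L}|+\sum_U\mathbf E\big[w(\zeta_{j,U}\mid\mathcal F_U)\bigm|\mathcal F\big].$$
Since $\mathbf E\zeta_{j,L}^2\le4\eta$, inequality (3) bounds the average of $\mathbf E\,w(\zeta_j\mid\mathcal F)^2$ over $L$ by $CK^2(e^{C\lambda}\varepsilon_{t-1}+\eta)$. As $K\le1/\alpha\le e^{C\lambda}$, the lemma follows from (2). $\square$

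PROOF OF THEOREM 2. Since $\varepsilon_0=0$, Lemma 8 gives $\varepsilon_r\le e^{C\lambda r}\eta$. Taking $A=\emptyset$ and using (F1), we have $I(\sigma;\Pi_r)\le n\varepsilon_r$. Apply (F5) to the uniform measure and the projection onto $\hat\sigma$. This gives $\mathbf E\langle\sigma,\hat\sigma\rangle^2\le8n(n\varepsilon_r+1)$, and $1/n\le\eta$. $\square$

### 4.3 Zero-One Matrices and More Clusters

Let $\Phi$ be the standard normal distribution function.

**THEOREM 9.** *In the model of Section 3 with $0<p<q<1$, put $\Delta=\frac12(\Phi^{-1}(q)-\Phi^{-1}(p))$ and $\lambda=\max(1,n\Delta^2)$. Suppose that each machine holds at most $c_0n/(k\lambda^8)$ rows. Then every protocol with $r\ge1$ rounds and $B$ bits has expected accuracy at most*
$$\frac1k+k^2e^{C\lambda r}\Big(\frac{B}{n^2}\Big)^{1/8}.$$

PROOF. Let $N_{ya}$ count the nodes with output label $y$ and true label $a$. Fix $y$ and $a\ne a'$. Condition on the set $S=\Psi^{-1}\{a,a'\}$ and on the labels outside it.

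The diagonal of $\hat A$ and the entries with an index outside $S$ are independent of how $S$ splits. They can therefore be drawn from the shared coins. The remaining entries are obtained from a Gaussian instance on $S$ by setting
$$\hat A_{ij}=1\iff X_{ij}>-\tfrac12\big(\Phi^{-1}(q)+\Phi^{-1}(p)\big).$$

Except with probability $e^{-n/4k}$, we have $|S|\ge n/k$. Theorem 2 then applies, with $\hat\sigma$ the indicator of output label $y$. The exceptional event contributes at most $(n/k)e^{-n/4k}\le4$ to the following expectation, so
$$\mathbf E|N_{ya}-N_{ya'}|\le n\,e^{C\lambda r}(B/n^2)^{1/8}.$$
Finally, the number of correctly labeled nodes is at most
$$\sum_y\max_aN_{ya}\le\frac nk+\frac1k\sum_{y,a,a'}|N_{ya}-N_{ya'}|.\qquad\square$$

PROOF OF THE MAIN THEOREM. For fixed $p$ and $g$ we have $\lambda=O(1)$. By Theorem 9, expected accuracy $1/k+\Omega(1)$ forces $r=\Omega(\log(n^2/B))$.

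Conversely, apply Theorem 1 with $b=\lfloor cB/(n\log^3n)\rfloor$. The protocol uses at most $B$ bits and $O(\log(n^2/B)+\log\log n)$ rounds. In the stated range of $B$, this is $O(\log(n^2/B))$. $\square$

## 5. CONSEQUENCES

**COROLLARY 10.** *Fix $0<\epsilon<1$, and let $k,p,q,\delta$ be as in the main theorem. Achieving accuracy $1-\delta$ with probability at least $\frac12$ takes*

1. *$\Theta(\log n)$ passes for streaming algorithms with $n^{2-\epsilon}$ bits of memory;*
2. *$\Theta(\log n)$ rounds in the broadcast congested clique with $n^{1-\epsilon}$-bit messages;*
3. *$\Theta(\log n)$ batches for adaptive linear sketches with $n^{2-\epsilon}$ measurements whose coefficients are $O(\log n)$-bit integers.*

PROOF. For the lower bounds, combine Theorem 9 with the simulations of Section 2.1, taking $K$ to be a large constant. For the upper bounds, use Theorem 1 with $b=b_0$. In the third model, split each $O(\log^2n)$-bit coefficient into $O(\log n)$ short pieces. $\square$

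## 6. FUTURE DIRECTIONS

Our bounds match when the gap is a constant multiple of $n^{-1/2}$. For growing $\lambda$ they do not. Theorem 9 gives order $\log(n^2/B)/\lambda$ rounds, while powering uses about $\log(n^2/B)/\log\lambda$. With $B=n^{2-\epsilon}$, we thus exclude a constant number of rounds for gaps $o(\sqrt{\log n/n})$, but prove nothing for gaps $n^{-1/2+\Omega(1)}$. The only exponential loss in $\lambda$ comes from Lemma 3. It would also be interesting to treat sparse graphs, and the easier task of detecting that a partition is present.

## APPENDIX

## A. PROOF OF LEMMA 4 (COVARIANCE BOUND)

We use the Bochner method [6]. Define
$$D_if=f-\mathbf E[f\mid x_{-i}],\qquad v_i=\operatorname{Var}(x_i\mid x_{-i}),\qquad g_i=\sqrt{v_i}\,\partial_if,$$
where $\partial_i$ is the derivative of the multilinear extension. Then $\mathbf E(D_if)^2=\mathbf Eg_i^2$.

Fix $i\ne j$ and condition on all other coordinates. The law of $(x_i,x_j)$ is a product measure reweighted by $e^{\theta x_ix_j}$, where $\theta=J_{ij}$. Let $\xi_i,\xi_j$ be the standardized coordinates and $s_i,s_j$ their standard deviations. The covariance of $x_i$ and $x_j$ is $4\nu_{+-}\nu_{-+}(e^{4\theta}-1)$. It follows, uniformly in the product measure, that
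$$\varrho:=\mathbf E\xi_i\xi_j=\theta s_is_j(1+O(\theta)),\qquad\sqrt{v_i}=s_i(1+O(\theta)).$$

Write $f=\text{const}+a\xi_i+b\xi_j+\omega$, with $\omega$ orthogonal to $1,\xi_i,\xi_j$. Then $D_if=a(\xi_i-\varrho\xi_j)+\omega$, and similarly for $j$. Hence
$$\mathbf E[D_if\,D_jf]=-\varrho(1-\varrho^2)ab+\|\omega\|_2^2,\qquad\mathbf Eg_i^2\ge(1-\varrho^2)a^2.$$
Also, $g_i$ is $a(1+O(\theta))$ plus a function of $L^2$ norm $\|\omega\|_2$. Therefore
$$\theta\,\mathbf E[\sqrt{v_iv_j}\,g_ig_j]=\varrho ab+O\big(\theta^2|ab|+|\theta|(|a|+|b|)\|\omega\|_2+|\theta|\,\|\omega\|_2^2\big).$$
Absorbing the terms in $\omega$ into $\|\omega\|_2^2$ gives
$$\mathbf E[D_if\,D_jf]\ge-\mathbf E[J_{ij}\sqrt{v_iv_j}\,g_ig_j]-C\,\mathbf E[J_{ij}^2(g_i^2+g_j^2)].$$

Remove the conditioning and sum over $i\neq j$, using $\|J\|\le\beta$ and $\sum_jJ_{ij}^2\le\beta^2$. For $\mathcal L=\sum_iD_i$ we obtain
$$\|\mathcal Lf\|_2^2\ge(1-C\beta)\langle f,\mathcal Lf\rangle.$$
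The operator $\mathcal L$ is positive semidefinite and its kernel is the constants. So $\operatorname{Var}f\le(1+C\beta)\sum_i\mathbf Eg_i^2$. Take $f$ linear and use $\mathbf Ev_i\le\operatorname{Var}x_i$. $\square$

## B. PROOF OF LEMMA 5 (SMOOTHNESS OF THE POSTERIOR)

Let $R=X_{S\times A^c}$, with columns $R_l$, and let $h_l=\Delta\sum_{i\in A\setminus S}X_{il}\sigma_i$. Summing out $\sigma_{A^c}$ shows that the conditional law is proportional to $e^{H}$, where
$$H(x)=\sum_{l\notin A}\log\cosh\big(h_l+\Delta\langle R_l,x\rangle\big)+\tfrac\Delta2x^TX_{S\times S}\,x+\text{(linear terms)}.$$
We have $R=W'+\Delta\sigma_S\sigma_{A^c}^T$, where $W'$ is standard Gaussian and independent of $(\sigma,h)$.

Put $y=(m+\log n)/n\le7\alpha$ and $M=y^{-1/8}\ge4$. Let $Q=\operatorname{diag}(\operatorname{sech}^2h_l)$. With probability at least $1-n^{-3}$, the following hold.

(a) $\|R\|\le C\sqrt n$, $\ \Delta\|X_{S\times S}\|\le C\lambda\sqrt y$, and $\sum_lR_{il}^4\le Cn$ for all $i$.

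(b) $\|RQR^T-(\operatorname{tr}Q)I\|\le Cn\sqrt{\lambda y}$.

(c) For every unit vector $v$, $\ \sum_l\langle R_l,v\rangle^2\,\mathbf 1\{|\langle R_l,v\rangle|>M\}\le Cny^{1/4}$.

Part (a) follows from Gaussian norm bounds [9] and Markov's inequality for a high moment. For (b), Bernstein's inequality [5] and a net give the bound for $W'$. The rank-one term of $R$ has norm at most $\sqrt{\lambda m}\le\sqrt n$, and contributes at most $C\sqrt{\lambda mn}$.

For (c), the rank-one term changes each $\langle R_l,v\rangle$ by at most $\Delta\sqrt m\le M/4$. So the sum is at most $16\operatorname{dist}(W'^Tv,[-M/2,M/2]^{A^c})^2$. This distance is convex in $v$. It is therefore at most the maximum of $2\operatorname{dist}(W'^Tv,[-M/4,M/4]^{A^c})$ over a $\frac12$-net of at most $5^m$ unit vectors. Each of these distances is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $C\sqrt n/M$. Gaussian concentration [5] and a union bound show that the sum is at most $C(n/M^2+ny)\le Cny^{1/4}$.

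Fix $x\in\{\pm1\}^S$. The ordinary Hessian of $H$ is
$$\nabla^2H(x)=\Delta^2R\,Q(x)R^T+\Delta X_{S\times S},\qquad Q(x)=\operatorname{diag}\big(\operatorname{sech}^2(h_l+\Delta\langle R_l,x\rangle)\big).$$
We have $|Q(x)_{ll}-Q_{ll}|\le\min(1,\Delta|\langle R_l,x\rangle|)$. So for every unit vector $v$, (a) and (c) give
$$|v^TR(Q(x)-Q)R^Tv|\le M^2\Delta\sum_l|\langle R_l,x\rangle|+Cny^{1/4}\le C\sqrt\lambda\,ny^{1/4}.$$
Together with (b), this puts $\nabla^2H(x)$ within $C\lambda^{3/2}y^{1/4}$ of a multiple of $I$. Its off-diagonal part thus has norm at most $C\lambda^{3/2}y^{1/4}$.

It remains to pass to the multilinear Hessian $J$, whose diagonal is zero. For $i\ne j$, the entry $J_{ij}(x)$ is the average of $\partial_i\partial_jH$ as coordinates $i,j$ range over $[-1,1]^2$. Expand around $x$. The first-order terms are the off-diagonal entries of $-\Delta^3(F+F^T)$, where
$$F=\operatorname{diag}(x)\,(R\circ R)\operatorname{diag}(\psi)\,R^T.$$
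Here $\circ$ is the entrywise product, and the $\psi_l$ are values of the bounded function $(\log\cosh)'''$. By (a), $\|R\circ R\|\le C\sqrt{mn}$, so these terms have norm at most $C\lambda^{3/2}\sqrt y$.

Each entry of the remainder is at most $C\Delta^4\sum_l(|R_{il}|+|R_{jl}|)^4\le C\lambda^2/n$. The remainder therefore has norm at most $C\lambda^2y$. Adding the three bounds gives $\|J(x)\|\le C\lambda^2y^{1/4}$. $\square$
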